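\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\textnormal{E}}
\newcommand{\cw}{\leadsto}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbG}{\mathbb{G}}

\title{Two-sided uniform inference for value functions\\ without tuning parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct two-sided confidence bands for a value function defined by any finite sequence of maximizations and minimizations of a bounded objective. The bands use no tuning parameter and no split of the significance level. Their radius is a bootstrap quantile of the largest perturbation of the objective, where a perturbation counts only if it exceeds half the estimated optimality gap at its location. Coverage holds in finite samples under Gaussian noise with known covariance. It holds asymptotically and uniformly over distributions when the estimated objective and its bootstrap have a uniform, nondegenerate Gaussian approximation. No uniqueness, smoothness or margin condition is imposed on the objective, and high-dimensional averages without a weak limit are allowed. When the objective is estimated efficiently and has a Gaussian limit, the band attains the local asymptotic minimax width, with the exact constant and even at ties, in three settings: unrestricted continuous objectives on compact sets with no isolated index points, profit functions with unrestricted continuous costs, and the lower Makarov bound at continuous, strictly increasing marginals. We also determine the worst-case size of the two-sided tests of Firpo, Galvao and Parker under Gaussian limits. At nominal level $\alpha<1/2$ it is $2\alpha$ for the Kolmogorov--Smirnov test and one for the $L_p$ tests with $p<\infty$.
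\end{abstract}

\textbf{Keywords:} value function, confidence band, bootstrap, uniform size control, local asymptotic minimax

\textbf{JEL codes:} C12, C14, C21

\section{Introduction}

Many functions of economic interest are obtained by optimizing an estimable objective over some of its arguments. Profit functions and the bounds of \citet{Makarov82} on a treatment effect distribution \citep{FanPark10} are two examples. A researcher who estimates such a value function will usually want a confidence band for it. Constructing one is difficult because the estimation error depends on which choices are nearly optimal, and this cannot be learned with the required precision.

\citet{FGP}, henceforth FGP, address the problem by showing that norms of the value function are directionally differentiable under the relevant null hypotheses. They then resample with an estimated derivative, following \citet{FangSantos19}. Their analysis leaves three questions open. First, it gives uniform size control for one-sided tests, but not even local size control for the two-sided tests that are inverted to obtain bands. Second, the derivative estimates depend on tuning sequences for which there is no general rule. Third, the estimated objective must have a weak limit, which excludes kernel estimators. A further question is how narrow a valid band can be.

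This paper addresses the four questions with one procedure. For a single maximization, let $f_n$ be the estimated objective, $\psi(f_n)(x)=\sup_u f_n(x,u)$ the estimated value function and $f_n^*$ a bootstrap version of $f_n$. The band is $\psi(f_n)\pm\hat c_n$, where $\hat c_n$ is the bootstrap $(1-\alpha)$-quantile of
\[
\sup\Big\{|f_n^*-f_n|(x,u)\;:\;|f_n^*-f_n|(x,u)>\tfrac12\big(\psi(f_n)(x)-f_n(x,u)\big)\Big\}.
\]
The factor $1/2$ comes from a deterministic inequality. The same factor works for any finite nesting of suprema and infima, although such maps need not be directionally differentiable.

Our first result is a finite-sample bound. The band undercovers by no more than the error of the bootstrap on one fixed family of rectangles (Theorem~\ref{thm:finite}). Uniform validity follows for regular estimators and for high-dimensional averages, including kernel averages on a grid (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:highdim}).

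Our second result identifies the optimal width. Let $\kappa_P$ be the largest absolute value that the limiting Gaussian process takes over the optimal choices. Near each distribution $P$, the scaled radius of the band is asymptotically at most the $(1-\alpha)$-quantile of $\kappa_P$ (Theorem~\ref{thm:width}). If $f_n$ is efficient and small changes of $P$ can make tied choices uniquely optimal at different values of $x$, then no valid band has a smaller local worst-case radius (Theorem~\ref{thm:lower}). We verify the latter condition for unrestricted continuous objectives when $x$ ranges over a compact set without isolated points, for profit functions, and for the lower Makarov bound at continuous, strictly increasing marginals. In these problems no bias correction improves the local minimax risk of the plug-in estimator in the supremum norm. For a scalar nondifferentiable parameter, by contrast, minimax estimators generally involve an adjustment \citep{Song14}; see also \citet{HiranoPorter12}.

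Our third result answers the size question for the two-sided tests of FGP when the limit is Gaussian and $\alpha<1/2$ (Theorem~\ref{thm:size}). The Kolmogorov--Smirnov test has asymptotic size at most $2\alpha$, and a dependency bound with binary outcomes attains this value. For the $L_p$ tests no bound below one holds. For unrestricted continuous objectives and a limit with full support, we characterize the objectives near which the Kolmogorov--Smirnov test keeps its level.

The closest method is the zoom correction of \citet{ZrnicFithian24}, a tuning-free interval for the winner among finitely many means that also covers the largest mean. The thresholded maximum displayed above is their statistic, and we take from them the idea of allowing larger errors at less competitive candidates. They evaluate the statistic at hypothesized gaps and project a confidence region. In their union-bound implementation, a candidate with estimated gap $s$ then receives the allowance $\max\{c,(s\pm c)/3\}$ at radius $c$. We show that for the optimal value one may plug in the estimated gaps directly, which gives the weakly larger allowance $\max\{c,s/2\}$, and that this remains valid simultaneously in $x$ and under nested optimization. The comparison with an infeasible critical value in our proof follows the reasoning of \citet{RomanoWolf05}.

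Other uniformly valid methods localize with a tuning sequence or with part of the significance level \citep{BergerBoos94,CLR13,RSW14}. The size results of \citet{FangSantos19} and \citet{HongLi18} rest on convexity, which two-sided statistics lack. \citet{CoxShi23} give tuning-free tests of finitely many moment inequalities, and \citet{Loh24} studies a bootstrap with a step size for minimax test statistics. \citet{ImaiOkamoto26} construct bands for partially identified functions from asymptotically linear estimators of the bounds, a property that ties destroy.

Section~\ref{sec:model} describes the model and Section~\ref{sec:stability} gives two deterministic inequalities. Section~\ref{sec:inference} contains the inference results, and Section~\ref{sec:makarov} applies them to treatment effect bounds. Section~\ref{sec:conclusion} concludes. Proofs are collected in the appendix.

\subsection*{Notation}
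The bounded real functions on a set $T$ form the space $\ell^\infty(T)$, with supremum norm $\|\cdot\|$. For compact $T$, $\calC(T)$ is the subspace of continuous functions. Weak convergence $\cw$ and the bounded Lipschitz distance $d_{BL}$ between laws are as in \citet{vdVW96}. We take all statistics to be measurable and write $P^*$ for probability conditional on the data. The $\tau$-quantile of a distribution function $H$ is $\inf\{c:H(c)\ge\tau\}$. The variable $Z$ is standard normal, with distribution function $\Phi$ and quantiles $z_\tau$. A supremum of absolute values over an empty set is zero.

\section{The model}\label{sec:model}

Let $X$ be a nonempty index set. Given $x\in X$, choices $u_1,\dots,u_k$ are made in turn, with $u_j$ in a nonempty set $A_j(x,u_1,\dots,u_{j-1})$. We call $w=(x,u_1,\dots,u_k)$ a \emph{play}. The set of plays is $T$, and $T_x$ is the set of those that start at $x$. Each stage is designated a maximization or a minimization. For an objective $f\in\ell^\infty(T)$, set $V_k^f=f$, and obtain $V_{j-1}^f$ from $V_j^f$ by taking the supremum or infimum over $u_j$. The \emph{value function} is
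\[
\psi(f)=V_0^f\in\ell^\infty(X).
\]
The model of FGP is the case of a single maximization.

The \emph{gap} of a play is the furthest that the continuation value moves from the initial value:
\begin{equation}\label{gap}
s_f(w)=\max_{1\le j\le k}\big|V_j^f(x,u_1,\dots,u_j)-V_0^f(x)\big|.
\end{equation}
For a single maximization, $s_f(x,u)=\psi(f)(x)-f(x,u)$. A play is \emph{optimal} if its gap is zero. Optimal plays need not exist, but for each $\epsilon>0$ the set
\[
T_x^f(\epsilon)=\{w\in T_x:s_f(w)\le\epsilon\}
\]
is nonempty. Each $V_j^f$ is 1-Lipschitz in $f$, so
\begin{equation}\label{gaplip}
\|s_{f'}-s_f\|\le2\|f'-f\|.
\end{equation}

The data distribution $P$ belongs to a class $\calP$ and determines the objective $f=f(P)$. An estimator $f_n$ and a resampled version $f_n^*$ are available, both with values in $\ell^\infty(T)$.

\begin{exm}[Dependency bounds]\label{ex:bounds}
If $Y_1$ and $Y_2$ have distribution functions $F_1$ and $F_2$, the distribution function of $Y_1+Y_2$ lies between
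\[
L(x)=\sup_{u\in\R}\{F_1(u)+F_2(x-u)-1\}\quad\text{and}\quad U(x)=\inf_{u\in\R}\{F_1(u)+F_2(x-u)\}.
\]
Letting $u\to\infty$ shows that $L\ge0$ and $U\le1$. Treatment effects are covered by taking $Y_1$ to be the treated outcome and $-Y_2$ the control outcome. Ties matter in this example: if outcomes are continuous and the effect is a constant $\tau$, every $u$ is optimal at $x=\tau$.
\end{exm}

\begin{exm}[Profit functions]\label{ex:profit}
With cost function $\gamma$ on a bounded set of outputs, profit at prices $x$ in a bounded set is $\psi(f)(x)$ for $f(x,u)=\langle x,u\rangle-\gamma(u)$. Ties arise from linear segments and nonconvexities of $\gamma$.
\end{exm}

\begin{exm}[Maximin values]\label{ex:maximin}
If $f(x,u_1,u_2)$ is the payoff to policy $u_1$ in scenario $u_2$, then $\sup_{u_1}\inf_{u_2}f(x,u_1,u_2)$ is the value of the robust policy. This map need not be directionally differentiable. Suppress $x$, let $u_1\in[-1,1]$ and $u_2\in\{-1,1\}$, and put $f=\varphi(u_1)-u_1u_2$ and $h=u_2$ for a 1-Lipschitz function $\varphi$. Then $\psi(f+th)=\sup_{u_1}\{\varphi(u_1)-|t-u_1|\}=\varphi(t)$ for $|t|\le1$. The choice $\varphi(t)=\frac12t\sin\log|t|$ has no one-sided derivative at zero.\footnote{The lemma on the maximin map in the appendix of FGP therefore needs additional conditions. We do not use it.}
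\end{exm}

\section{Stability properties}\label{sec:stability}

In place of a derivative we use the amount by which a perturbation $e$ of the objective exceeds the gap,
\[
W_f(e)=\sup_{w\in T}\{|e(w)|-s_f(w)\}.
\]
The functional $W_f$ is convex and 1-Lipschitz, and $0\le W_f(e)\le\|e\|$. It controls both the change in the value function and the change in the gaps.

\begin{lem}\label{lem:key}
For all $f,e\in\ell^\infty(T)$,
\[
\|\psi(f+e)-\psi(f)\|\le W_f(e)\qquad\text{and}\qquad \tfrac12 s_{f+e}(w)\le s_f(w)+W_f(e)\quad\text{for all }w\in T.
\]
\end{lem}

The constants do not depend on the number or order of the stages. With $e=f_n-f$, the single event $\{W_f(e)\le c\}$ implies both that the band of radius $c$ covers and that the estimated gaps are not too large. For this reason no error probability has to be set aside for estimating the set of nearly optimal plays.

The next lemma says that only nearly optimal plays matter for small perturbations. We use it to study the width of the band.

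\begin{lem}\label{lem:local}
If $\|f'-f\|<\epsilon/2$ and $\|f''-f\|<\epsilon/2$, then for every $x$,
\[
\inf_{T_x^f(\epsilon)}(f''-f')\le\psi(f'')(x)-\psi(f')(x)\le\sup_{T_x^f(\epsilon)}(f''-f').
\]
\end{lem}

\section{Inference}\label{sec:inference}

\subsection{Resampling}

Fix $\alpha\in(0,1)$.

\medskip
\noindent\textbf{Resampling routine for a two-sided band}
\begin{enumerate}
\item Compute $\psi(f_n)$ and the estimated gaps $s_{f_n}$ from~\eqref{gap}.
\item For each resample, put $e^*=f_n^*-f_n$ and compute
\[
M_n^*=\sup\big\{|e^*(w)|:w\in T,\ |e^*(w)|>s_{f_n}(w)/2\big\}.
\]
\item Let $\hat c_n$ be the conditional $(1-\alpha)$-quantile of $M_n^*$, and report $\psi(f_n)\pm\hat c_n$.
\end{enumerate}

The nested problem is solved only once. Since $M_n^*\le\|e^*\|$, the band is never wider than the projection of the constant-width bootstrap band for the whole objective.

For the analysis, let $W_n=W_f(f_n-f)$ and $W_n^*=W_f(f_n^*-f_n)$. Both use the true gaps. Define
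\[
\Delta_n=\sup_{c>0}\big(P^*\{W_n^*\le c\}-P\{W_n<c\}\big).
\]
Because $\{e:W_f(e)\le c\}=\{e:|e|\le c+s_f\}$, the quantity $\Delta_n$ measures bootstrap error on a nonrandom family of symmetric rectangles.

\begin{thm}\label{thm:finite}
For any estimator, any resampling scheme and any $\delta\ge0$, with probability at least $1-\alpha-\delta-P\{\Delta_n>\delta\}$,
\begin{equation}\label{cover}
\|\psi(f_n)-\psi(f)\|\le\hat c_n\qquad\text{and}\qquad s_f(w)\ge\tfrac12s_{f_n}(w)-\hat c_n\quad\text{for all }w\in T.
\end{equation}
If $f_n-f$ is a tight centered Gaussian element and $f_n^*-f_n$ is an independent draw from the same law, then~\eqref{cover} holds with probability at least $1-\alpha$.
\end{thm}

By the second part of~\eqref{cover}, the set $\{w:s_{f_n}(w)\le2\hat c_n\}$ contains every optimal play at every $x$. The band thus comes with a confidence set for the policy correspondence at the same joint level.

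\subsection{Uniform size control}

For a sequence $r_n\to\infty$, write $\bbG_n=r_n(f_n-f(P))$ and $\bbG_n^*=r_n(f_n^*-f_n)$.

\begin{enumerate}[label=\textbf{A\arabic*.}, ref=\textbf{A\arabic*}]
\item\label{A:gauss} There are tight centered Gaussian elements $\calG_P$ of $\ell^\infty(T)$ such that, uniformly over $P\in\calP$, $d_{BL}(\bbG_n,\calG_P)\to0$ and, for the conditional law of $\bbG_n^*$, $d_{BL}(\bbG_n^*,\calG_P)\to0$ in probability.
\item\label{A:nondeg} (a) $\sup_{P\in\calP}\E\|\calG_P\|<\infty$, and $\inf_{P\in\calP}\Pr\{\|\calG_P\|\le c\}>0$ for each $c>0$. (b) There is $\sigma_0>0$ such that, for each $P\in\calP$ and $\epsilon>0$, some play satisfies $s_{f(P)}(w)\le\epsilon$ and $\E\,\calG_P(w)^2\ge\sigma_0^2$.
\end{enumerate}

Assumption~\ref{A:gauss} is the Gaussian case of the uniform convergence conditions that FGP use for one-sided tests. Part (a) of~\ref{A:nondeg} holds for any single tight centered Gaussian law and only asks for uniformity. Part (b) asks for nonvanishing variance at some nearly optimal play, for some $x$. The variance may be zero elsewhere.

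\begin{thm}\label{thm:uniform}
Under Assumptions~\ref{A:gauss} and~\ref{A:nondeg},
\[
\liminf_{n\to\infty}\inf_{P\in\calP}P\{\eqref{cover}\text{ holds}\}\ge1-\alpha.
\]
\end{thm}

Theorem~\ref{thm:finite} does not require a weak limit, so it can also be combined with high-dimensional central limit theorems. In the next result $T$ may depend on $n$.

\begin{cor}\label{cor:highdim}
Let $T$ have $N\ge3$ elements and let $n\ge4$. Suppose $f_n=f+n^{-1}\sum_{i=1}^n\xi_i$ is a sample mean, where the $\xi_i\in\R^T$ are i.i.d.\ and centered. Suppose that for some $b>0$ and $B_n\ge1$, and all $w$,
\[
\E\,\xi_1(w)^2\ge b,\qquad\E|\xi_1(w)|^{2+l}\le B_n^l\ \ (l=1,2),\qquad\E\exp(|\xi_1(w)|/B_n)\le2.
\]
With the Gaussian multiplier bootstrap, \eqref{cover} fails with probability at most
\[
\alpha+n^{-1}+C\big(B_n^2\log^7(Nn)/n\big)^{1/6},
\]
where $C$ depends only on $b$.
\end{cor}

Consider a kernel average in $d$ dimensions with bandwidth $h$, evaluated on a grid of $N$ plays. If the kernel, the outcome and the design density are bounded, the summands multiplied by $h^{d/2}$ satisfy the upper moment bounds with $B_n=O(h^{-d/2})$. The routine is equivariant to this rescaling. Given the lower variance bound, the excess noncoverage therefore vanishes when $\log^7(Nn)=o(nh^d)$. The band covers $\psi(\E f_n)$. Since $\psi$ is 1-Lipschitz, a uniform bound on the smoothing bias can be added to $\hat c_n$.

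\subsection{Width and local optimality}

Write $P_n\to P$ if $d(P_n,P)\to0$, where $d(P',P)=\|f(P')-f(P)\|+d_{BL}(\calG_{P'},\calG_P)$. Such sequences need not be contiguous. Define
\[
\kappa_P=\lim_{\epsilon\to0^+}\sup\{|\calG_P(w)|:s_{f(P)}(w)\le\epsilon\},
\]
and let $q_P$ be its $(1-\alpha)$-quantile. If $T$ is a product of compact metric spaces and $f(P)$ and $\calG_P$ are continuous, $\kappa_P$ is the maximum of $|\calG_P|$ over the optimal plays.

Let $\varrho_P(w,w')$ be the standard deviation of $\calG_P(w)-\calG_P(w')$. We call $w\in T_x$ \emph{exposed} under $P$ if
\[
\lim_{\epsilon\to0^+}\sup\{\varrho_P(w,w'):w'\in T_x^{f(P)}(\epsilon)\}=0.
\]
In the compact continuous case, a play that is the only optimal one at its $x$ is exposed. Let $\underline\kappa_P$ be the supremum of $|\calG_P|$ over the exposed plays. By a \emph{loss} we mean a bounded, continuous, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$.

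\begin{thm}\label{thm:width}
Let Assumptions~\ref{A:gauss} and~\ref{A:nondeg} hold and let $P_n\to P$ in $\calP$.
\begin{enumerate}
\item For every $c>q_P$, $P_n\{r_n\hat c_n>c\}\to0$. For every loss $\ell$,
\[
\limsup_{n\to\infty}\E_{P_n}\ell\big(r_n\|\psi(f_n)-\psi(f(P_n))\|\big)\le\E\,\ell(\kappa_P).
\]
\item If $\underline\kappa_P=\kappa_P$ almost surely, then $r_n\|\psi(f_n)-\psi(f(P_n))\|\cw\kappa_P$ and the coverage probability of the band tends to $1-\alpha$.
\end{enumerate}
\end{thm}

The second part allows the optimizer to jump. For $f(x,u)=xu$ on $[-1,1]\times\{0,1\}$ with continuous $\calG_P$, both choices are optimal at $x=0$, but each is a limit of exposed plays, so the band is asymptotically exact. At other kinds of ties the coverage may exceed $1-\alpha$. We now show that the width cannot be reduced there either, provided nearby distributions expose the tied plays.

\begin{defn}
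Ties are \emph{resolvable} at $P$ if there are $P_m\to P$ in $\calP$ and finite sets $E_m$ of plays exposed under $P_m$ such that $\max_{E_m}|\calG_{P_m}|\cw\kappa_P$.
\end{defn}

We also need $f_n$ to be efficient.

\begin{enumerate}[label=\textbf{A\arabic*.}, ref=\textbf{A\arabic*}]
\setcounter{enumi}{2}
\item\label{A:eff} Let $P\in\calP$ and let $\mathcal H$ be the span of finitely many variables $\calG_P(w)$, with the $L_2$ inner product. There are distributions $P_{n,\xi}$, $\xi\in\mathcal H$, with $P_{n,0}=P$ and $P_{n,\xi}\to P$ in $\calP$, whose sample laws are locally asymptotically normal with respect to this inner product, and such that $r_n(f(P_{n,\xi})-f(P))\to\E[\xi\,\calG_P(\cdot)]$ in $\ell^\infty(T)$.
\end{enumerate}

In a Gaussian shift model these alternatives are the shifts of $f$ by $\E[\xi\calG_P]/r_n$. For empirical distribution functions they are constructed in the proof of Theorem~\ref{thm:makarov}.

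\begin{thm}\label{thm:lower}
Let Assumptions~\ref{A:gauss}--\ref{A:eff} hold and let ties be resolvable at $P$. Fix $\delta>0$ and put $\calP_\delta=\{P'\in\calP:d(P',P)<\delta\}$.
\begin{enumerate}
\item For every sequence of estimators $\hat\psi_n$ and every loss $\ell$,
\[
\liminf_{n\to\infty}\sup_{P'\in\calP_\delta}\E_{P'}\ell\big(r_n\|\hat\psi_n-\psi(f(P'))\|\big)\ge\E\,\ell(\kappa_P).
\]
\item Consider any sequence of bands with asymptotic coverage at least $1-\alpha$ uniformly over $\calP_\delta$, and let $\hat b_n$ be the supremum over $x$ of the half-width. For every $c\in(0,q_P)$,
\[
\liminf_{n\to\infty}\sup_{P'\in\calP_\delta}P'\{r_n\hat b_n>c\}\ge\Pr\{\kappa_P>c\}-\alpha>0.
\]
\end{enumerate}
\end{thm}

Under these conditions, Theorems~\ref{thm:width} and~\ref{thm:lower} show that $q_P/r_n$ is the local asymptotic minimax half-width and that our band attains it. Competing bands may have any center and any shape. The next lemma shows that resolvability can hold at every objective of a model, whatever its ties.

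\begin{lem}\label{lem:resolve}
Ties are resolvable at $P$ if $\underline\kappa_P=\kappa_P$ almost surely, and also under either of the following conditions.
\begin{enumerate}[label=\textbf{C\arabic*.}, ref=\textbf{C\arabic*}]
\item\label{C:free} $T$ is a product of compact metric spaces $X,U_1,\dots,U_k$, and $X$ has no isolated points. The objective $f(P)$ and the paths of $\calG_P$ are continuous. For each $b\in\calC(T)$, some $P'\in\calP$ has $f(P')=f(P)+b$ and $\calG_{P'}\sim\calG_P$.
\item\label{C:profit} In Example~\ref{ex:profit}, the output set is compact and $X$ is compact and convex with nonempty interior. The cost $\gamma$ is continuous and $\calG_P$ is a continuous function of $u$ alone. Each continuous cost function arises from some $P'\in\calP$ with $\calG_{P'}\sim\calG_P$.
\end{enumerate}
\end{lem}

\subsection{The size of tests based on estimated derivatives}

Let $\psi$ now be a single maximization. To test $\psi(f)=\psi_0$, FGP compare $r_n\|\psi(f_n)-\psi_0\|_p$ with the conditional $(1-\alpha)$-quantile of $\hat\lambda_p(\bbG_n^*)$, where
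\[
\hat\lambda_p(g)=\Big\|\,x\mapsto\sup_{T_x^{f_n}(a_n)}g\,\Big\|_p,\qquad a_n\to0,\quad r_na_n\to\infty.
\]
They normalize $\psi_0$ to zero by subtracting it from the objective. For $p<\infty$ the norm is taken with respect to a finite measure on $X$, and $p=\infty$ denotes the supremum norm. Let $\pi_{n,p}(P)$ be the rejection probability when $\psi_0=\psi(f(P))$.

\begin{thm}\label{thm:size}
Let $\alpha<1/2$.
\begin{enumerate}
\item Under Assumptions~\ref{A:gauss} and~\ref{A:nondeg}, $\limsup_n\sup_{P\in\calP}\pi_{n,\infty}(P)\le2\alpha$. In a model satisfying these assumptions, namely Example~\ref{ex:bounds} with binary outcomes and $F_2$ known, $\pi_{n,\infty}(P_n)\to2\alpha$ along a contiguous sequence.
\item For each $1\le p<\infty$ and $\eta>0$ there are a model satisfying~\ref{A:gauss} and~\ref{A:nondeg} and a contiguous sequence with $\liminf_n\pi_{n,p}(P_n)\ge1-\eta$.
\item Suppose~\ref{A:gauss}, \ref{A:nondeg} and~\ref{C:free} hold and $\calG_P$ has full support in $\calC(T)$. If every optimal play is a limit of plays that are uniquely optimal at their own $x$, then $\pi_{n,\infty}(P_n)\to\alpha$ for all $P_n\to P$. Otherwise $\liminf_n\pi_{n,\infty}(P_n)>\alpha$ for some $P_n\to P$.
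\end{enumerate}
\end{thm}

The derivative estimate treats near ties as exact ties. This overstates upward errors of $\psi(f_n)$. It also understates downward errors, because the maximum of several tied estimates is rarely very negative. The $L_p$ statistics accumulate the understatement over $x$.

\section{Bounds on the distribution of treatment effects}\label{sec:makarov}

Return to Example~\ref{ex:bounds}. Suppose that independent i.i.d.\ samples of sizes $n_1$ and $n_2$ are drawn from $F_1$ and $F_2$, with $n=n_1+n_2$ and $n_i/n\to\nu_i\in(0,1)$. Let $f_n$ be the objective for $L$ computed from the empirical distribution functions, resample each sample with replacement, and put $r_n=\sqrt n$.

\begin{thm}\label{thm:makarov}
Let $\calP$ consist of all pairs $(F_1,F_2)$ such that every atom of $F_1$ has mass less than $1/2$.
\begin{enumerate}
\item Assumptions~\ref{A:gauss}--\ref{A:eff} hold. Hence the band for $L$ on the whole real line has asymptotic coverage at least $1-\alpha$ uniformly over $\calP$.
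\item Ties are resolvable at every pair of distribution functions that are continuous and strictly increasing on $\R$. At each such pair the band has the local asymptotic minimax half-width.
\end{enumerate}
\end{thm}

The second part includes pairs generated by a constant treatment effect. The first allows mass points of the size found at zero in the earnings data analyzed by FGP, where the sample frequencies are about $0.24$ and $0.35$.

Both bounds can be handled at once by letting $X$ be two copies of $\R$, with value functions $L$ and $-U$. The verification of~\ref{A:gauss} and~\ref{A:nondeg} is unchanged. The estimated bounds, widened by the resulting single radius, then contain the whole treatment effect distribution function with asymptotic probability at least $1-\alpha$, uniformly over $\calP$ and over all copulas. Our optimality result concerns the band for $L$ and does not extend to this last confidence set.

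\section{Conclusion}\label{sec:conclusion}

Two-sided bands for value functions can be calibrated without estimating a derivative. It suffices to compare each bootstrap perturbation with half the estimated gap. Validity then depends only on the accuracy of the bootstrap for the objective on rectangles. When the objective is estimated efficiently and ties are resolvable, the width is locally minimax.

The optimality criterion is the largest half-width over $x$, in the worst case over small neighborhoods. Shorter bands may exist when $X$ has isolated points, or when restrictions on a nested objective prevent its ties from being resolved. We have not studied the finite-sample width by simulation.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $c=W_f(e)$, so that $|e|\le c+s_f$. For a partial play $a=(x,u_1,\dots,u_j)$, let $V(a)$ and $\tilde V(a)$ be its values under $f$ and $f+e$. Let $\sigma(a)$ be the maximum of $|V(a')-V(x)|$ over the initial segments $a'$ of $a$, including $a$ itself. Thus $\sigma(x)=0$, and $\sigma=s_f$ on complete plays. If $b$ extends $a$ by one choice, then $\sigma(b)\le\sigma(a)+|V(b)-V(a)|$.

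We show by backward induction that
\begin{equation}\label{induct}
|\tilde V(a)-V(a)|\le c+\sigma(a).
\end{equation}
This holds for complete plays. Suppose it holds for all one-step extensions $b$ of $a$, and that the next stage is a maximization. Then $|V(b)-V(a)|=V(a)-V(b)$, so
\[
2V(b)-V(a)-c-\sigma(a)\le\tilde V(b)\le V(a)+c+\sigma(a).
\]
Taking suprema over $b$ gives~\eqref{induct}. A minimization is treated by changing signs.

Taking $a=x$ gives the first assertion. For each initial segment $a$ of a play $w$,
\[
|\tilde V(a)-\tilde V(x)|\le|V(a)-V(x)|+(c+\sigma(a))+c\le2s_f(w)+2c,
\]
which gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\delta=\max\{\|f'-f\|,\|f''-f\|\}$ and $0<\eta<(\epsilon-2\delta)/k$. Build a play $w\in T_x$ by choosing within $\eta$ of the optimum for $f''$ at each maximization, and within $\eta$ of the optimum for $f'$ at each minimization. Along this play, for all $j$,
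\[
V_j^{f''}\ge V_0^{f''}-k\eta\qquad\text{and}\qquad V_j^{f'}\le V_0^{f'}+k\eta.
\]
Hence $|V_j^f-V_0^f|\le2\delta+k\eta$, and $w\in T_x^f(\epsilon)$. The case $j=k$ gives $\psi(f'')(x)-\psi(f')(x)\le(f''-f')(w)+2k\eta$. Let $\eta\to0$ for the upper bound, and exchange $f'$ and $f''$ for the lower bound.
\end{proof}

\begin{lem}\label{lem:anti}
Let $\calG$ be a tight centered Gaussian element of $\ell^\infty(T)$, and let $\Gamma$ be a continuous convex functional with $\Gamma(g)\le\|g\|$. Then $H(c)=\Pr\{\Gamma(\calG)\le c\}$ satisfies, for $c_0>0$, $c\ge2c_0$ and $\eta>0$,
\[
H(c+\eta)-H(c)\le\frac{\eta}{c_0}\log\frac1{\Pr\{\|\calG\|\le c_0\}}<\infty.
\]
If $H<1$ everywhere, then $H$ is strictly increasing on $(0,\infty)$.
\end{lem}

\begin{proof}
A tight centered Gaussian law gives positive mass to each ball about zero, and it is log-concave \citep{Borell74}. Since $\Gamma$ is convex, $\log H$ is finite and concave on $(0,\infty)$. Its slope over $[c,c+\eta]$ is at most its slope over $[c_0,c]$, which is at most $c_0^{-1}\log(1/H(c_0))$. Increments of $H$ are at most those of $\log H$, and $H(c_0)\ge\Pr\{\|\calG\|\le c_0\}$. This proves the inequality. If $H$ were constant on an interval of $(0,\infty)$, concavity would make it constant from there on, and hence equal to one.
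\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:key}, \eqref{cover} holds whenever $W_n\le\hat c_n$. Fix a sample with $\hat c_n<W_n$, so that $W_n>0$. With conditional probability at least $1-\alpha$ we have $M_n^*\le\hat c_n$. On that event the definition of $M_n^*$ and Lemma~\ref{lem:key} give, for all $w$,
\[
|e^*(w)|\le\max\{\hat c_n,s_{f_n}(w)/2\}\le W_n+s_f(w).
\]
Thus $P^*\{W_n^*\le W_n\}\ge1-\alpha$. With $H_-(c)=P\{W_n<c\}$, we have shown that
\[
\{\hat c_n<W_n\}\subseteq\{H_-(W_n)\ge1-\alpha-\delta\}\cup\{\Delta_n>\delta\}.
\]
For any real random variable and any $a\ge0$, $P\{H_-(W_n)\ge1-a\}\le a$. The first assertion follows. In the Gaussian case $W_n^*$ and $W_n$ have the same law, which has no atoms in $(0,\infty)$ by Lemma~\ref{lem:anti}. Hence $\Delta_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\Gamma_{n,P}(g)=\sup_T(|g|-r_ns_{f(P)})$. This functional is convex, 1-Lipschitz and bounded by $\|g\|$. Moreover $r_nW_n=\Gamma_{n,P}(\bbG_n)$ and $r_nW_n^*=\Gamma_{n,P}(\bbG_n^*)$. Let $H_{n,P}$ be the distribution function of $\Gamma_{n,P}(\calG_P)$.

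By~\ref{A:nondeg}(b), $H_{n,P}(c)\le\Pr\{\sigma_0|Z|\le c\}$. By~\ref{A:nondeg}(a) and Lemma~\ref{lem:anti}, the functions $H_{n,P}$ have a common Lipschitz constant on each $[c_1,\infty)$ with $c_1>0$. They therefore have a common modulus of continuity $\omega$ on $\R$. Approximating indicators of half-lines by $\eta^{-1}$-Lipschitz functions gives, for $0<\eta\le1$,
\[
\Delta_n\le2\omega(\eta)+\eta^{-1}\big(d_{BL}(\bbG_n,\calG_P)+d_{BL}(\bbG_n^*,\calG_P)\big).
\]
By~\ref{A:gauss}, $\sup_PP\{\Delta_n>\delta\}\to0$ for each $\delta>0$. Apply Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:highdim}]
Let $\delta_n=(B_n^2\log^7(Nn)/n)^{1/6}$, and let $\mu$ be the centered Gaussian law with the covariance of $\xi_1$. Under the stated moment conditions, Proposition~2.1 of \citet{CCK17} says that the law of $\sqrt n(f_n-f)$ differs from $\mu$ by at most $C\delta_n$ on every closed hyperrectangle. Their Corollary~4.2 gives the same bound for the multiplier bootstrap law, with probability at least $1-1/n$. The event $\{W_n<c\}$ corresponds to an open rectangle, which is an increasing union of closed ones, and $\mu$ gives no mass to its boundary. Hence $\Delta_n\le2C\delta_n$ with probability at least $1-1/n$. Apply Theorem~\ref{thm:finite}.
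\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Write $f=f(P)$ and $K_\epsilon(g)=\sup\{|g(w)|:s_f(w)\le\epsilon\}$. The limit of $K_\epsilon$ as $\epsilon\to0$ is a continuous seminorm. By~\ref{A:nondeg}(b), $\kappa_P$ is stochastically at least $\sigma_0|Z|$. Lemma~\ref{lem:anti} then shows that the distribution function of $\kappa_P$ is continuous, and strictly increasing on $(0,\infty)$. Under $P_n$, Assumption~\ref{A:gauss} gives $\bbG_n\cw\calG_P$, and also $\bbG_n^*\cw\calG_P$ conditionally in probability.

By~\eqref{gaplip}, a play that is counted in $M_n^*$ satisfies $s_f(w)\le2\|e^*\|+2\|f_n-f\|$. So for each $\epsilon>0$, $r_nM_n^*\le K_\epsilon(\bbG_n^*)$ with probability tending to one. Given $c>q_P$, choose $\epsilon$ with $\Pr\{K_\epsilon(\calG_P)<c\}>1-\alpha$. The portmanteau theorem gives $P_n\{r_n\hat c_n>c\}\to0$.

Let $D_n=r_n\|\psi(f_n)-\psi(f(P_n))\|$. For exposed plays $w_j\in T_{x_j}$, $j\le m$, put
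\[
J_\epsilon(g)=\max_{j\le m}\Big(|g(w_j)|-\sup_{w\in T_{x_j}^f(\epsilon)}|g(w)-g(w_j)|\Big).
\]
By Lemma~\ref{lem:local}, with probability tending to one,
\begin{equation}\label{squeeze}
J_\epsilon(\bbG_n)\le D_n\le K_\epsilon(\bbG_n).
\end{equation}
The upper bound, which does not require any exposed plays, gives the risk inequality on letting $n\to\infty$ and then $\epsilon\to0$.

A tight Gaussian process has uniformly $\varrho_P$-continuous paths, and $(T,\varrho_P)$ is totally bounded \citep[Example 1.5.10]{vdVW96}. Hence $J_\epsilon(\calG_P)\to\max_j|\calG_P(w_j)|$ as $\epsilon\to0$, and these maxima increase to $\underline\kappa_P$ along a dense sequence of exposed plays. If $\underline\kappa_P=\kappa_P$, then~\eqref{squeeze} gives $D_n\cw\kappa_P$. The limit superior of the coverage probability is then at most $\Pr\{\kappa_P\le c\}$ for every $c>q_P$, and so at most $1-\alpha$. Theorem~\ref{thm:uniform} gives the reverse inequality.
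\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the H\'ajek--Le Cam minimax theorem in the following form \citep[Theorem 3.11.5]{vdVW96}. Suppose experiments indexed by a finite-dimensional inner product space $\mathcal H$ are locally asymptotically normal, and parameters $\theta_n(\xi)\in\R^m$ satisfy $r_n(\theta_n(\xi)-\theta_n(0))\to(\langle\xi,\xi_j\rangle)_{j\le m}$. Then for any estimators $\hat\theta_n$ and any loss $\ell$,
\[
\sup_{I\subset\mathcal H\text{ finite}}\liminf_n\max_{\xi\in I}\E_{n,\xi}\,\ell\big(r_n\|\hat\theta_n-\theta_n(\xi)\|\big)\ge\E\,\ell(\|\zeta\|),
\]
where $\zeta$ is centered Gaussian with covariances $\langle\xi_i,\xi_j\rangle$.

Fix $Q\in\calP_\delta$ and plays $w_j\in T_{x_j}$, $j\le m$, that are exposed under $Q$. Let $\mathcal H$ be the span of $\xi_j=\calG_Q(w_j)$, and take $Q_{n,\xi}$ from~\ref{A:eff}. The function $h_\xi=\E[\xi\calG_Q(\cdot)]$ is $\varrho_Q$-Lipschitz by the Cauchy--Schwarz inequality. Since $w_j$ is exposed, Lemma~\ref{lem:local} gives
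\[
r_n\big(\psi(f(Q_{n,\xi}))(x_j)-\psi(f(Q))(x_j)\big)\to h_\xi(w_j)=\langle\xi,\xi_j\rangle.
\]
Each $Q_{n,\xi}$ lies in $\calP_\delta$ for large $n$. Applying the minimax theorem to $(\hat\psi_n(x_j))_{j\le m}$ shows that the left side of part 1 is at least $\E\,\ell(\max_j|\calG_Q(w_j)|)$. Resolvability now gives part 1.

The indicator of $(c,\infty)$ is an increasing limit of losses, so part 1 holds for it too. Let $\hat\psi_n$ be the midline of the band, defined arbitrarily when $\hat b_n=\infty$. If $r_n\|\hat\psi_n-\psi(f(P'))\|>c$, then either the band fails to cover or $r_n\hat b_n>c$. This gives part 2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resolve}]
If $\underline\kappa_P=\kappa_P$, take $P_m=P$. Under~\ref{C:free} or~\ref{C:profit}, $\kappa_P$ is the maximum of $|\calG_P|$ over the compact set of optimal plays. It therefore suffices to show that, given finitely many optimal plays $w_1,\dots,w_m$, an arbitrarily small permitted change of $f=f(P)$ makes some play arbitrarily close to each $w_i$ uniquely optimal at its own $x$.

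Assume~\ref{C:free} and fix $\delta>0$. All $V_j^f$ are continuous, and hence so is $s_f$. Because $X$ has no isolated points, we can move the $x$-coordinates of the $w_i$ slightly so that they are distinct and the gaps are at most $\delta$. Consider one of the resulting plays $w=(x,u_1^*,\dots,u_k^*)$. We modify the objective on $T_x$ in steps $j=k,\dots,1$. At step $j$, let $v(u_j)$ be the current value of $(x,u_1^*,\dots,u_{j-1}^*,u_j)$. If stage $j$ is a maximization, subtract from the objective the continuous function
\[
\max\{v(u_j)-v(u_j^*),0\}+\delta\min\{1,\operatorname{dist}(u_j,u_j^*)\}.
\]
If it is a minimization, add the same expression with $v$ replaced by $-v$. This makes $u_j^*$ the unique optimal choice after $(x,u_1^*,\dots,u_{j-1}^*)$. The modification depends on $u_j$ alone, so it leaves the optimal choices at later stages unchanged.

The norm of each modification is at most $\delta$ plus twice the current gap of $w$. By~\eqref{gaplip} and induction, the total change is at most $C_k\delta$ for a constant $C_k$. At the end $w$ is the only optimal play at $x$. The $m$ fibers $T_x$ are disjoint and closed, so the Tietze theorem extends the changes to a function $b\in\calC(T)$ with $\|b\|\le C_k\delta$.

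Assume~\ref{C:profit}. Take an interior point $x_0$ of $X$ and, for small $\delta,\eta>0$, put
\[
\tilde\gamma(u)=(1-\delta)\gamma(u)+\delta\langle x_0,u\rangle+\eta|u|^2.
\]
For an optimal play $(x,u^*)$, let $\tilde x=(1-\delta)x+\delta x_0+2\eta u^*$. This point lies in $X$ when $\eta/\delta$ is small. Moreover
\[
\langle\tilde x,u\rangle-\tilde\gamma(u)=(1-\delta)f(x,u)-\eta|u-u^*|^2+\eta|u^*|^2,
\]
which is uniquely maximized at $u^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Part 1.} Let $\Gamma^+(g)=\sup_T(g-r_ns_f)$, where $f=f(P)$. By Lemma~\ref{lem:key}, the test statistic is at most $\max\{\Gamma^+(\bbG_n),\Gamma^+(-\bbG_n)\}$. Suppose $\|g\|+2\|\bbG_n\|\le r_na_n$. By~\eqref{gaplip}, every play with $g(w)>r_ns_f(w)$ then has $s_{f_n}(w)\le a_n$, and so $\Gamma^+(g)\le\hat\lambda_\infty(g)$. This applies to $g=\bbG_n^*$ with probability tending to one, uniformly over $\calP$.

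Fix $\beta\in(\alpha,1/2)$, and let $t_{n,P}$ be the $(1-\beta)$-quantile of $\Gamma^+(\calG_P)$. By~\ref{A:nondeg}(b), $t_{n,P}\ge\sigma_0z_{1-\beta}>0$. By Lemma~\ref{lem:anti}, the distribution functions of $\Gamma^+(\calG_P)$ have a common Lipschitz constant near $t_{n,P}$. Assumption~\ref{A:gauss} now gives $P^*\{\hat\lambda_\infty(\bbG_n^*)\le t_{n,P}\}\le1-\beta+o_P(1)$ uniformly. So the critical value is at least $t_{n,P}$ with probability tending to one. Since $\calG_P$ is symmetric, uniformly over $\calP$,
\[
\pi_{n,\infty}(P)\le2\Pr\{\Gamma^+(\calG_P)>t_{n,P}\}+o(1)=2\beta+o(1).
\]
Let $\beta$ decrease to $\alpha$.

For attainment, let $Y_1,Y_2\in\{0,1\}$, with $F_2(0)=2/3$ known and $\theta=F_1(0)\in[1/3,1/2]$ estimated by the sample frequency $\hat\theta$. Assumptions~\ref{A:gauss} and~\ref{A:nondeg} hold. For $x\in[0,1)$, $L(x)=\max\{0,\theta-1/3\}$, and the other values of the objective are at most $-1/3$. For all other $x$ the maximum is $0$, $2/3$ or $1$. There it is attained where the estimation error is zero, and it is separated from the other values.

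Take $\theta_n=1/3+c/\sqrt n$ and put $\sigma^2=2/9$. With probability tending to one, both candidates for the maximum on $[0,1)$ belong to $T_x^{f_n}(a_n)$. The bootstrap statistic then converges to $\max\{0,\sigma Z\}$, and the critical value to $\sigma z_{1-\alpha}$. The test statistic converges to $|\max\{-c,\sigma Z\}|$. For $c>\sigma z_{1-\alpha}$ the rejection probability tends to $\Pr\{|Z|>z_{1-\alpha}\}=2\alpha$.

\emph{Part 2.} Let $X=\{1,\dots,m\}$ carry the uniform measure, and let $u\in\{0,1\}$. Take $f(x,u)=\theta u$ with $\theta\ge0$, and $f_n(x,u)=(\theta+Z_x/\sqrt n)u$ with independent standard normal $Z_x$. Resample from the known noise law. Along $\theta_n=1/\sqrt n$, both choices belong to every $T_x^{f_n}(a_n)$ with probability tending to one. On that event the $p$-th power of the critical value is the $(1-\alpha)$-quantile of $m^{-1}\sum_x\max\{0,Z_x\}^p$. The $p$-th power of the statistic is $m^{-1}\sum_x|\max\{-1,Z_x\}|^p$. The second average has a strictly larger mean than the first. By the law of large numbers, the limiting rejection probability tends to one as $m\to\infty$.

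\emph{Part 3.} Let $f=f(P)$, let $\calM$ be the set of optimal plays, and put $\calM_x=\calM\cap T_x$. If the uniquely optimal plays are dense in $\calM$, then $\underline\kappa_P=\kappa_P$, and the statistic converges to $\kappa_P$ by Theorem~\ref{thm:width}. With probability tending to one, $T_x^{f_n}(a_n)\subseteq T_x^f(\epsilon)$ for all $x$, which implies $J_\epsilon\le\hat\lambda_\infty\le K_\epsilon$. The argument following~\eqref{squeeze} shows that the critical value tends to $q_P$. The rejection probability therefore tends to $\alpha$.

Suppose instead that they are not dense. We claim that some open set $O$ meets $\calM$ and contains no $\calM_x$. Assume not, and let $O_1$ be any open set that meets $\calM$. Given an open set $O_i$ that meets $\calM$, the set $X_i=\{x:\calM_x\subseteq O_i\}$ is then nonempty, and it is open because $\calM$ is compact. Choose a ball $O_{i+1}$, centered in $\calM$ and of radius less than $1/i$, whose closure lies in $O_i\cap(X_i\times U_1)$. These balls shrink to a point $w\in\calM\cap O_1$. Its $x$-coordinate lies in every $X_i$, so $\calM_x=\{w\}$. Since $O_1$ was arbitrary, the uniquely optimal plays are dense, a contradiction.

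Define
\[
\Lambda_\epsilon(g)=\max\Big\{\sup_{s_f\le\epsilon}g,\ \sup_x\inf_{\calM_x}(-g)\Big\},\qquad\epsilon\ge0.
\]
These functionals are 1-Lipschitz. For continuous $g$, $\Lambda_\epsilon(g)$ decreases to $\Lambda_0(g)\le\max_\calM|g|$ as $\epsilon\to0$. Choose a continuous $g\le0$ that vanishes outside $O$ and has $\max_\calM|g|>q_P$. Then $\Lambda_0(g)=0$. Full support gives $\Pr\{\Lambda_0(\calG_P)<q_P<\kappa_P\}>0$, and so $\Pr\{\Lambda_0(\calG_P)<q_P\}>1-\alpha$. We can therefore fix $c<q_P$ and $\epsilon>0$ with
\begin{equation}\label{toosmall}
\Pr\{\Lambda_\epsilon(\calG_P)<c\}>1-\alpha.
\end{equation}
We can also fix $w_j=(x_j,u_j)\in\calM$, $j\le m$, with $\Pr\{\max_j|\calG_P(w_j)|>c\}>\alpha$.

Choose positive sequences with $r_n\epsilon_n\to\infty$, $\epsilon_n/\delta_n\to0$ and $\delta_n/a_n\to0$. Choose $x_{jn}\to x_j$, distinct across $j$, with $s_f(x_{jn},u_j)\le\epsilon_n$. By the Tietze theorem there is $b_n\in\calC(T)$ with $\|b_n\|\le\delta_n$ and $b_n(x_{jn},u)=-\delta_n\min\{1,\operatorname{dist}(u,u_j)\}$. Let $P_n$ have objective $f+b_n$ and limit process $\calG_P$.

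By~\eqref{gaplip}, with probability tending to one, $\calM_x\subseteq T_x^{f_n}(a_n)\subseteq T_x^f(\epsilon)$ for all $x$. Then $\hat\lambda_\infty\le\Lambda_\epsilon$, so by~\eqref{toosmall} the critical value is at most $c$ with probability tending to one. On the other hand, every play in $T_{x_{jn}}^{f+b_n}(\epsilon_n)$ has $\min\{1,\operatorname{dist}(u,u_j)\}\le2\epsilon_n/\delta_n$, so these sets shrink to $w_j$. Lemma~\ref{lem:local} and the continuity of $\calG_P$ give
\[
\big(r_n(\psi(f_n)-\psi(f+b_n))(x_{jn})\big)_{j\le m}\cw(\calG_P(w_j))_{j\le m}.
\]
Hence $\liminf_n\pi_{n,\infty}(P_n)\ge\Pr\{\max_j|\calG_P(w_j)|>c\}>\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:makarov}]
Index plays by $(u,v)$, where $x=u+v$. For independent standard Brownian bridges $B_1$ and $B_2$, let
\[
\calG_P(u,v)=\nu_1^{-1/2}B_1(F_1(u))+\nu_2^{-1/2}B_2(F_2(v)).
\]
The bridges are uniformly continuous, so uniform convergence of the two distribution functions implies convergence in $d$.

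\emph{Part 1.} By the quantile transformation, $\bbG_n$ and $\bbG_n^*$ are obtained by composing two rescaled uniform empirical processes, or their bootstrap versions, with $F_1$ and $F_2$ and adding. This operation is Lipschitz uniformly in $(F_1,F_2)$. Donsker's theorem and its bootstrap version \citep[Theorem 3.6.1]{vdVW96} give~\ref{A:gauss}. The bound $\|\calG_P\|\le\nu_1^{-1/2}\|B_1\|+\nu_2^{-1/2}\|B_2\|$ gives~\ref{A:nondeg}(a).

The function $L$ increases from $0$ to $1$, and $L(x+\eta)-L(x-\eta)\le\sup_u\{F_1(u+2\eta)-F_1(u)\}$. Its jumps are therefore at most $1/2$, and it takes a value in $[1/5,4/5]$ at some $x$. For plays at this $x$ with small enough gap, $\tau=F_1(u)+F_2(v)-1$ lies in $[1/6,5/6]$. With $a=1-F_1(u)$ and $b=1-F_2(v)$,
\[
\E\,\calG_P(u,v)^2\ge a(1-a)+b(1-b)\ge(a+b)(1-a-b)=\tau(1-\tau)\ge5/36.
\]
This gives~\ref{A:nondeg}(b).

For~\ref{A:eff}, let $\xi=\sum_jt_j\calG_P(u_j,v_j)$. Multiply $dF_1(y)$ by
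\[
1+n^{-1/2}\nu_1^{-1}\sum_jt_j\big(1\{y\le u_j\}-F_1(u_j)\big),
\]
and modify $dF_2$ in the same way using $\nu_2$ and the $v_j$. For large $n$ the resulting pair lies in $\calP$, and it converges to $P$. The scores are bounded and linear in $\xi$, so the experiments are locally asymptotically normal, with total information $\E\xi^2$. The scaled change in the objective equals $\E[\xi\calG_P(\cdot)]$.

\emph{Part 2.} Here $L$ is continuous, and the gap is $s_f(u,v)=L(u+v)+1-F_1(u)-F_2(v)$. Consider plays whose gaps tend to zero and that converge in $[-\infty,\infty]^2$. A finite limit is an optimal play. If both coordinates of the limit are infinite, $\calG_P$ tends to zero along the sequence. It is impossible for exactly one to be infinite: if $u\to\pm\infty$ and $v\to v_0\in\R$, the gap tends to $1-F_2(v_0)>0$. Thus $\kappa_P$ is the supremum of $|\calG_P|$ over the optimal plays. It suffices to expose approximations to finitely many optimal plays $(u_j,v_j)$.

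Choose finite sets $S_1$ containing the $u_j$ and $S_2$ containing the $v_j$, such that $S_i$ cuts $\R$ into intervals of $F_i$-probability less than $\delta$, where $\delta<1/4$. Choose positive numbers $\zeta_i(a)$, $a\in S_i$, for which the sums $\zeta(a,b)=\zeta_1(a)+\zeta_2(b)$ are distinct on $S_1\times S_2$. For small $\eta>0$ and large $R$, let $\tilde F_i$ be the discrete distribution function that jumps to the level $F_i(a)+\eta\zeta_i(a)$ at the point $a+\eta\zeta_i(a)$ for each $a\in S_i$, and to one at $R$. For small $\eta$, the pair $\tilde P=(\tilde F_1,\tilde F_2)$ lies in $\calP$ and $\|\tilde F_i-F_i\|\le2\delta$.

Fix $j$, and put $x_j=u_j+v_j$ and $\tilde x=x_j+\eta\zeta(u_j,v_j)$. Under $\tilde P$ the play $\tilde w_j=(u_j+\eta\zeta_1(u_j),v_j+\eta\zeta_2(v_j))$ starts at $\tilde x$ and has objective value
\begin{equation}\label{target}
L(x_j)+\eta\zeta(u_j,v_j)>0.
\end{equation}
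Consider any play $(u,v)$ with $u+v=\tilde x$. If $\tilde F_1(u)=0$ or $\tilde F_2(v)=0$, its value is at most zero. For large $R$ this includes all cases with $u\ge R$ or $v\ge R$. In the remaining cases there is $(a,b)\in S_1\times S_2$ with $a+b+\eta\zeta(a,b)\le\tilde x$ such that the value is
\[
F_1(a)+F_2(b)-1+\eta\zeta(a,b).
\]
For small $\eta$ the constraint forces $a+b\le x_j$. If $a+b<x_j$, strict monotonicity gives $F_1(a)+F_2(b)-1<L(x_j)$, so the value is below~\eqref{target} for small $\eta$. If $a+b=x_j$ and $(a,b)\ne(u_j,v_j)$, the constraint gives $\zeta(a,b)<\zeta(u_j,v_j)$, and the value is again below~\eqref{target}.

The objective takes finitely many values under $\tilde P$. Hence all plays at $\tilde x$ with small enough gap have the same values of $\tilde F_1$ and $\tilde F_2$ as $\tilde w_j$, and $\tilde w_j$ is exposed. Finally, $\calG_{\tilde P}(\tilde w_j)\to\calG_P(u_j,v_j)$ almost surely as $\eta\to0$. Let $\delta\to0$ and let the finite set of optimal plays increase to a dense set, taking $\eta$ small enough at each step. This shows that ties are resolvable.
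\end{proof}

\end{document}
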